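# Finding Support-Tree Preconditioners by Repeated Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 2005, Maggs, Miller, Parekh, Ravi, and Woo proved that the Laplacian of any connected weighted graph with $n$ vertices and $m$ edges has a support-tree preconditioner with which conjugate gradient needs $O(\log^4 n\cdot\sqrt{\Delta/\alpha})$ iterations. Here $\alpha$ is the edge expansion and $\Delta$ is the largest weighted degree. Their tree can be found in polynomial time if the weights are polynomially bounded. Their proof rests on oblivious routing, an approximate max-flow min-cut theorem, and flow shortening. We give a short proof that uses none of these and includes the construction of the tree. The algorithm starts from a star and repeats one operation, which splits a subtree along a cut found by Gaussian elimination and sorting. The resulting tree needs $O(\log^2 n\cdot\sqrt{\min\{\Delta/\alpha,\,n\}})$ iterations, each taking $O(m)$ work, $O(m)$ space, and $O(\log n)$ parallel steps. The bound holds for all positive weights, and the construction takes deterministic polynomial time when they are polynomially bounded.

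## 1 Introduction

Many computations solve $A\boldsymbol x=\boldsymbol b$ for one graph Laplacian $A$ and a long sequence of vectors $\boldsymbol b$. It then pays to invest in a preconditioner, a matrix that resembles $A$ but whose systems are easy to solve. Trees are attractive for this purpose because a system on a tree can be solved with linear work and in logarithmic parallel time. A *support tree* has the vertices of the graph as its leaves, and its internal nodes are new.

This paper concerns the theorem that every connected graph has a good support tree. Our aim is a proof that can be read in full in a few pages, without taking any graph decomposition theorem on trust.

### 1.1 Previous Work

Support trees are due to Gremban, Miller, and Zagha [5, 4]. Maggs *et al.* [13] gave the first bound for general graphs. They showed that the decomposition tree of Räcke [15] has generalized condition number $O(\log^6 n\cdot\Delta/\alpha)$. For the tree of Bienkowski, Korzeniowski, and Räcke [2], which is computable in polynomial time for polynomially bounded weights, they obtained $O(\log^8 n\cdot\Delta/\alpha)$. Their argument compares the tree with an auxiliary complete graph, routes that graph by multicommodity flows, and shortens the flow paths. Koutis and Miller [9] later used clusters of high conductance to build preconditioners quickly for graphs of fixed degree.

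A shorter analysis can be assembled from more recent work. The generalized Cheeger inequality of Koutis, Miller, and Peng [10] converts a comparison of cuts into a comparison of quadratic forms, losing one factor of the conductance. Applied to a tree of logarithmic height that approximates every cut within a polylogarithmic factor, it gives a bound of the form above. But this leaves the larger part of the proof, the construction of such a tree, untouched.

The polynomial-time constructions in [2, 7, 16] call approximation algorithms for sparsest cut. They also treat the boundary that a cluster inherits separately from the boundary created inside it. Faster constructions [17, 12, 1, 18] use cut-matching games and flow computations.

The work closest to ours is that of Hajiaghayi [6], who obtains the optimal $O(\log n)$ approximation of all cuts by minimizing a potential over binary trees. He uses two operations. One restricts the tree to the two sides of a cut and joins the results under a new root. The other regroups a path and is analyzed through entropy estimates. His polynomial-time versions rely on linear or semidefinite relaxations.

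### 1.2 Our results

For every connected graph we construct a support tree with generalized condition number
$$O\big(\log^4 n\cdot\min\{\lambda^{-1/2},\,n\}\big),$$
where $\lambda$ is the spectral gap of the normalized Laplacian. Since $\lambda^{-1/2}\le 3\Delta/\alpha$, this contains the main theorem of [13]. As in that paper, the construction takes polynomial time when the weights are polynomially bounded, and its cost is not counted in the cost of a solve. Appendix A shows that the same analysis also recovers, and sharpens, the bounds of [13] for the two particular trees studied there.

Two things make the proof short.

*We never certify all cuts.* A preconditioner needs only inequalities between quadratic forms at each node, and Gaussian elimination tests these exactly. When a test fails, a level set of the violating vector is a sparse cut. No flow, convex relaxation, or sparsest-cut approximation is needed. In exchange, we do not claim that our tree approximates all cuts, as the trees cited above do.

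*One operation repairs every failure.* We split the subtree at the failing node along the sparse cut. A short count shows that a potential decreases, with no distinction between inherited and new boundary.

Several ingredients are borrowed. The vertex weights are Räcke's [15], and the choice of internal voltages is that of [13]. The first inequality of Lemma 3.2 is the usual Cheeger sweep, in essentially the form used in [10]. Splitting at the root is the restriction operation of [6]. Charging a cut to its smaller side is standard in expander decompositions [8], and objectives that weight edges by cluster sizes appear in [3, 6, 11]. Our contribution is the rank potential of Section 4.4, under which splitting at any node makes progress while the height stays logarithmic, and its combination with the quadratic test.

## 2 Background

### 2.1 Notation and Preliminary Definitions

Let $G=(V,E)$ be connected, with $n\ge2$ vertices, $m$ edges, and weights $c(u,v)$ scaled so that the lightest edge has weight $1$. Let $A$ be its Laplacian. For disjoint sets, $\operatorname{cap}(X,Y)$ is the total weight of the edges between them. Put $\operatorname{out}(X)=\operatorname{cap}(X,V\setminus X)$, $c(v)=\operatorname{out}(\{v\})$, and
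$$\Delta=\max_v c(v),\qquad \alpha=\min_{0<|U|\le n/2}\frac{\operatorname{out}(U)}{|U|}.$$

For $P\subseteq V$ and nonnegative weights $w$ on $P$, write $w(U)=\sum_{v\in U}w(v)$ and define
$$\mathcal E_P(\boldsymbol x)=\sum_{uv\in E(P)}c(u,v)(x_u-x_v)^2,\qquad \mathcal N_P(\boldsymbol x)=\sum_{v\in P}c(v)x_v^2,$$
$$\operatorname{Var}_w(\boldsymbol x)=\min_{a\in\mathbb R}\sum_{v\in P}w(v)(x_v-a)^2 .$$
Here $E(P)$ is the set of edges with both ends in $P$. The minimum is attained at the $w$-weighted mean, so all three are quadratic forms. In electrical terms, $\mathcal E_V(\boldsymbol x)=\boldsymbol x^{\mathsf T}A\boldsymbol x$ is the power that $G$ dissipates at voltages $\boldsymbol x$.

The *spectral gap* $\lambda$ is the largest number such that $\lambda\operatorname{Var}_c(\boldsymbol x)\le\mathcal E_V(\boldsymbol x)$ for all $\boldsymbol x$, where $\operatorname{Var}_c$ uses the weights $c(v)$ on $V$. It satisfies $0<\lambda\le2$.

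### 2.2 Support Trees

A *support tree* $T$ is a rooted tree with leaf set $V$ whose root has at least two children. The *cluster* of a node is the set of leaves in its subtree, and we use the same letter for both. The edge from a node $S$ to its parent $p(S)$ has weight $\operatorname{out}(S)>0$.

Let $B$ be the Laplacian of $T$, and let $Q$ be the Schur complement obtained by eliminating the internal nodes. Completing the square gives the Dirichlet principle
$$\boldsymbol x^{\mathsf T}Q\boldsymbol x=\min_{\boldsymbol y}\sum_{S\ne V}\operatorname{out}(S)\,(y_S-y_{p(S)})^2,\tag{2.1}$$
where $\boldsymbol y$ ranges over voltages on the nodes of $T$ that agree with $\boldsymbol x$ on the leaves.

Let $\sigma(G/T)$ be the least $\tau$ with $A\preceq\tau Q$, and let $\sigma(T/G)$ be the least $\tau$ with $Q\preceq\tau A$. The *generalized condition number* is $\kappa(G,T)=\sigma(G/T)\,\sigma(T/G)$.

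### 2.3 Support Tree Conjugate Gradient

Support tree conjugate gradient (STCG) is conjugate gradient for $A$ with preconditioner $Q$. By the standard convergence bound, it reduces the error in the $A$-norm by a factor $\epsilon$ in $O(\sqrt{\kappa(G,T)}\,\log(2/\epsilon))$ iterations [4]. Measuring the residual instead changes only the logarithmic factor. Following [13], we omit that factor from iteration counts.

An iteration consists of a multiplication by $A$, a few vector operations, and the solution of $Q\boldsymbol z=\boldsymbol r$ for a vector with $r(V)=0$. For this solve, put
$$y_V=0,\qquad y_S=y_{p(S)}+r(S)/\operatorname{out}(S).$$
The current on the edge above $S$ is then $r(S)$. Hence $B\boldsymbol y$ is zero at the internal nodes and equals $\boldsymbol r$ at the leaves, so the leaf values of $\boldsymbol y$ are a solution $\boldsymbol z$.

In depth-first order every cluster is an interval of leaves, so one parallel prefix sum yields all the $r(S)$. The $y_S$ are then computed level by level. If $T$ has $O(n)$ nodes and height $O(\log n)$, an iteration therefore takes $O(m)$ work, $O(m)$ space, and $O(\log n)$ parallel steps.

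## 3 Cuts and Power

Our only analytic tool says that a vector either satisfies two quadratic inequalities or exhibits a sparse cut.

**Definition 3.1** *Let $w$ be nonnegative weights on $P\subseteq V$, and let $K>0$. A set $U\subset P$ is* $K$-sparse *for $w$ if*
$$\min\{w(U),\,w(P\setminus U)\}>K\operatorname{cap}(U,P\setminus U).$$

**Lemma 3.2 (Sweep)** *Let $\boldsymbol x\in\mathbb R^P$ and $t>0$. If no level set $\{v\in P: x_v\le a\}$ is $K$-sparse for $w$, then*
$$\operatorname{Var}_w(\boldsymbol x)\le K\big(2t\,\mathcal E_P(\boldsymbol x)+\mathcal N_P(\boldsymbol x)/t\big)\tag{3.1}$$
*and*
$$\operatorname{Var}_w(\boldsymbol x)\le Kn\,\mathcal E_P(\boldsymbol x).\tag{3.2}$$

Inequality (3.2) is used only for the bound in terms of $n$. A reader interested in $\Delta/\alpha$ alone may ignore it throughout.

**Proof** Let $a_1<\dots<a_k$ be the values of $\boldsymbol x$, and let $U_i=\{v\in P:x_v\le a_i\}$. Let $\mu$ be the first $a_j$ with $w(U_j)\ge w(P)/2$, a weighted median. For any increasing function $f$ on these values, put $\delta_i=f(a_{i+1})-f(a_i)$. Then
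$$
\begin{aligned}
\sum_{v\in P}w(v)\,|f(x_v)-f(\mu)|&=\sum_{i<k}\delta_i\min\{w(U_i),w(P\setminus U_i)\}\\
&\le K\sum_{i<k}\delta_i\operatorname{cap}(U_i,P\setminus U_i)\\
&=K\sum_{uv\in E(P)}c(u,v)\,|f(x_u)-f(x_v)|.
\end{aligned}\tag{3.3}
$$

First take $f(a)=a|a|$. The difference $|f(a)-f(b)|$ equals $|a-b|(|a|+|b|)$ if $ab\ge0$, and $a^2+b^2$ otherwise. In both cases
$$(a-b)^2\le2|f(a)-f(b)|\le2|a-b|(|a|+|b|)\le2t(a-b)^2+(a^2+b^2)/t .$$
So twice the left side of (3.3) is at least $\operatorname{Var}_w(\boldsymbol x)$, and twice its right side is at most the right side of (3.1).

Next take $f$ with $\delta_i=(a_{i+1}-a_i)^2$. Any two values of $\boldsymbol x$ satisfy $(a-b)^2/n\le|f(a)-f(b)|\le(a-b)^2$, the first inequality by Cauchy–Schwarz. Now (3.3) gives (3.2). ■

The lemma includes the form of Cheeger's inequality that we need.

**Corollary 3.3** $\lambda^{-1/2}\le3\Delta/\alpha$.

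**Proof** Take $P=V$, $w(v)=c(v)$, and $K=\Delta/\alpha$. No set is $K$-sparse, because $w(U)\le\Delta|U|\le K\operatorname{out}(U)$ whenever $|U|\le n/2$. Given $\boldsymbol x$, shift it by a constant so that $\mathcal N_V(\boldsymbol x)=\operatorname{Var}_c(\boldsymbol x)$. Then (3.1) with $t=2K$ rearranges to $\operatorname{Var}_c(\boldsymbol x)\le8K^2\mathcal E_V(\boldsymbol x)$. ■

## 4 Analyzing and Finding the Tree

We define a test for one node and show that a shallow tree whose nodes all pass is a good preconditioner. We then find such a tree. With $H$ for the height and $K,t$ for the parameters of the test, the plan is
$$
\kappa(G,T)=\prod\begin{cases}\sigma(G/T)\le2H&\text{Section 4.2}\\ \sigma(T/G)\le4KH\min\{3t,n\}&\text{Section 4.3}\end{cases}
$$
with $H=O(\log n)$, $K=O(\log^2n)$, and $t=O(\lambda^{-1/2})$ supplied by Sections 4.4 and 4.5.

### 4.1 Good Nodes

Let $P$ be an internal node of a support tree. For $v\in P$, let $S$ be the child of $P$ that contains $v$, and put
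$$w_P(v)=\operatorname{cap}(\{v\},V\setminus S).$$
For each child $S$ of $P$ we have $w_P(S)=\operatorname{out}(S)$. If $S$ is itself internal, then $w_P(v)\le w_S(v)$ for all $v\in S$.

**Definition 4.1** *An internal node $P$ is* $(K,t)$-good *if (3.1) and (3.2) hold with $w=w_P$ for every $\boldsymbol x\in\mathbb R^P$.*

Goodness says that two explicit matrices are positive semidefinite. Symmetric Gaussian elimination either confirms this or returns a violating vector, in $O(|P|^3)$ arithmetic operations. By Lemma 3.2, a violating vector has a level set that is $K$-sparse for $w_P$, and we find it by trying each level set.

### 4.2 Bounding $\sigma(G/T)$

**Lemma 4.2** *If $T$ has height at most $H$, then $\sigma(G/T)\le2H$.*

**Proof** Let $\boldsymbol y$ attain the minimum in (2.1). The tree path between leaves $u$ and $v$ has at most $2H$ edges. It uses the edge above $S$ exactly when $S$ contains just one of $u,v$. By Cauchy–Schwarz,
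$$(x_u-x_v)^2\le2H\sum_{S:\,|S\cap\{u,v\}|=1}(y_S-y_{p(S)})^2 .$$
Multiply by $c(u,v)$ and sum over $E$. The term of $S$ receives total weight $\operatorname{out}(S)$, so $\mathcal E_V(\boldsymbol x)\le2H\,\boldsymbol x^{\mathsf T}Q\boldsymbol x$. ■

### 4.3 Bounding $\sigma(T/G)$

**Lemma 4.3** *Let $t\ge\lambda^{-1/2}$. If $T$ has height at most $H$ and every internal node is $(K,t)$-good, then $\sigma(T/G)\le4KH\min\{3t,n\}$.*

**Proof** Adding a constant to $\boldsymbol x$ changes neither $\boldsymbol x^{\mathsf T}Q\boldsymbol x$ nor $\mathcal E_V(\boldsymbol x)$. So we may assume that $\mathcal N_V(\boldsymbol x)=\operatorname{Var}_c(\boldsymbol x)\le t^2\mathcal E_V(\boldsymbol x)$.

Give each leaf $v$ the voltage $x_v$, and each internal node $P$ the voltage $y_P$ equal to the $w_P$-weighted mean of $\boldsymbol x$. For a child $S$ of $P$, the identity $\operatorname{out}(S)=w_P(S)$ gives
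$$\operatorname{out}(S)(y_S-y_P)^2\le2\sum_{v\in S}w_P(v)(x_v-y_S)^2+2\sum_{v\in S}w_P(v)(x_v-y_P)^2 .$$
The first sum is zero if $S$ is a leaf, and at most $\operatorname{Var}_{w_S}(\boldsymbol x)$ otherwise. The second sums, taken over the children of $P$, add up to $\operatorname{Var}_{w_P}(\boldsymbol x)$. Hence (2.1) gives
$$\boldsymbol x^{\mathsf T}Q\boldsymbol x\le4\sum_{P\text{ internal}}\operatorname{Var}_{w_P}(\boldsymbol x).$$
Each vertex, and so each edge, lies in the clusters of at most $H$ internal nodes. By (3.1), the last sum is therefore at most
$$KH\big(2t\,\mathcal E_V(\boldsymbol x)+\mathcal N_V(\boldsymbol x)/t\big)\le3tKH\,\mathcal E_V(\boldsymbol x).$$
By (3.2), it is also at most $nKH\,\mathcal E_V(\boldsymbol x)$. ■

### 4.4 Splitting

The *rank* of a node $S$ is $\lceil\log_2|S|\rceil$. Leaves have rank $0$, and the root has rank $h=\lceil\log_2n\rceil$. Call a support tree *graded* if every non-root node has smaller rank than its parent. A graded tree has height at most $h$. None of its nodes has exactly one child, so it has fewer than $2n$ nodes.

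**Definition 4.4** *Let $P$ be an internal node of a graded tree, and let $U\subset P$ with $0<|U|\le|P|/2$. To* split $P$ along $U$:

1. *Replace the subtree rooted at $P$ by two copies of it. Keep only the leaves in $U$ in one copy and only the leaves in $P\setminus U$ in the other, deleting nodes whose clusters become empty. Attach both copies to the parent of $P$, or to a new root if $P$ was the root.*
2. *Contract every tree edge whose two ends now have equal rank.*

In step 2 a merged node takes the cluster of its highest member, so no rank changes. The result is again a graded support tree, with edge weights given by its new clusters.

For an *ordered* pair $(u,v)$ of adjacent vertices, the *climb* of $(u,v)$ is the tree path from the leaf $u$ up to and including the lowest common ancestor of $u$ and $v$. Let $\ell(u,v)$ be the sum of the ranks of the nodes on the climb. In a graded tree, $1\le\ell(u,v)\le h^2$. Our potential is
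$$\Phi(T)=\sum_{(u,v)}c(u,v)\,\ell(u,v).$$

**Lemma 4.5 (Splitting)** *If $T'$ results from splitting $P$ along $U$ in a graded tree $T$, then*
$$\Phi(T')\le\Phi(T)-w_P(U)+2h^2\operatorname{cap}(U,P\setminus U).$$

**Proof** Call $(u,v)$ *cut* if one of its vertices is in $U$ and the other is in $P\setminus U$. The cut pairs have total weight $2\operatorname{cap}(U,P\setminus U)$.

Call $(u,v)$ *helped* if $u\in U$ and its climb in $T$ contains $P$. For $u\in U$, this happens exactly when $v$ lies outside the child of $P$ containing $u$. So the helped pairs have total weight $w_P(U)$.

Writing $\ell'$ for the values in $T'$, it therefore suffices to show that
$$\ell'(u,v)\le\ell(u,v)-\mathbf 1[\text{helped}]+h^2\cdot\mathbf 1[\text{cut}].$$

For a cut pair this holds because $\ell\ge1$ and $\ell'\le h^2$.

Consider a pair that is not cut. If $u\notin P$, step 1 leaves its climb unchanged. If $u\in P$, then $v$ is either on the same side as $u$ or outside $P$. Step 1 then replaces each node of the climb that is at or below $P$ by its copy on $u$'s side, and keeps the other nodes. No cluster on the climb grows, so no rank rises. If the pair is helped, $P$ is replaced by $U$, whose rank is at least one smaller because $|U|\le|P|/2$. Finally, step 2 can only merge nodes of equal rank on a climb, which does not increase the sum. ■

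### 4.5 Our Bound on $\kappa(G,T)$

Set $K=4h^2$. Let $t$ be the first of $1,2,4,\dots$ for which the form $t^2\mathcal E_V-\operatorname{Var}_c$ is positive semidefinite. Then $\lambda^{-1/2}\le t\le2\lambda^{-1/2}$. The whole algorithm is as follows.

> Let $T$ be the star with leaf set $V$. While some internal node $P$ is not $(K,t)$-good, find a set that is $K$-sparse for $w_P$ as in Section 4.1. Let $U$ be this set or its complement in $P$, chosen so that $|U|\le|P|/2$, and split $P$ along $U$.

**Theorem 4.6** *Let $G$ be a connected graph with $n\ge2$ vertices, $m$ edges, and minimum edge weight $1$, and let $h=\lceil\log_2n\rceil$. The algorithm stops after at most $2hn\Delta$ splits, and uses a number of arithmetic operations polynomial in $n$ and $\Delta$. It returns a support tree $T$ with fewer than $2n$ nodes, height at most $h$, and*
$$\kappa(G,T)\le32h^4\min\{6\lambda^{-1/2},\,n\}\le32h^4\min\{18\Delta/\alpha,\,n\}.$$
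*With this tree, STCG takes $O(\log^2n\cdot\sqrt{\min\{\Delta/\alpha,\,n\}})$ iterations, each using $O(m)$ work, $O(m)$ space, and $O(\log n)$ parallel steps.*

**Proof** The star is graded and has potential $h\sum_vc(v)\le hn\Delta$. At each split, sparsity gives $w_P(U)>4h^2\operatorname{cap}(U,P\setminus U)$, so by Lemma 4.5 the potential falls by at least $w_P(U)/2$. This is at least $1/2$, since $w_P(U)$ is a positive sum of edge weights. The potential is nonnegative, so there are at most $2hn\Delta$ splits.

Each round tests fewer than $n$ nodes and takes polynomially many operations in $n$. Finding $t$ takes $O(\log(n\Delta))$ further eliminations, by Corollary 3.3 and $\alpha\ge2/n$.

The final tree is graded, and all of its internal nodes are good. Lemmas 4.2 and 4.3 with $H=h$ give
$$\kappa(G,T)\le8Kh^2\min\{3t,n\}\le32h^4\min\{6\lambda^{-1/2},n\}.$$
Corollary 3.3 gives the second bound, and Section 2.3 gives the claims about STCG. ■

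For example, on the unit-weight $\sqrt n\times\sqrt n$ mesh the algorithm returns, in polynomial time, a tree with $\kappa=O(\sqrt n\log^4n)$. The polynomial-time bound in [13] is $O(\sqrt n\log^8n)$.

## A Analyzing the Trees of Räcke and of Bienkowski *et al.*

Theorems 4.7 and A.3 of [13] concern two specific trees. Here we derive both from the published guarantees of those trees. Theorem 4.6 does not depend on this appendix.

Suppose that $T$ has height at most $H$ and that no internal node $P$ has a $K$-sparse set for $w_P$. By Lemma 3.2, every internal node is $(K,\lambda^{-1/2})$-good. Lemmas 4.2 and 4.3 and Corollary 3.3 then give
$$\kappa(G,T)\le24KH^2\lambda^{-1/2}\le72KH^2\,\Delta/\alpha.\tag{A.1}$$

**Räcke's tree.** This tree has height $O(\log n)$. Each of its internal nodes $P$ satisfies $w_P(U)\le O(\log n)\operatorname{cap}(U,P\setminus U)$ for all $U\subset P$ with $|U|\le|P|/2$ [15, Theorem 9]. So (A.1) applies with $K=O(\log n)$, and $\kappa(G,T)=O(\log^3n\cdot\Delta/\alpha)$. The exponent in [13] is $6$.

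**The tree of Bienkowski *et al.*** This tree has height $O(\log n)$. Within each internal cluster $P$, the demands $q\,w_P(u)w_P(v)/w_P(P)$ for $u,v\in P$ can be routed simultaneously within the edge capacities, where $q=\Omega(1/\log^3n)$ [2, Lemma 4]. A cut must carry the demand that crosses it, so
$$\operatorname{cap}(U,P\setminus U)\ge q\,\frac{w_P(U)\,w_P(P\setminus U)}{w_P(P)}\ge\frac q2\min\{w_P(U),w_P(P\setminus U)\}.$$
So (A.1) applies with $K=2/q$, and $\kappa(G,T)=O(\log^5n\cdot\Delta/\alpha)$. The exponent in [13] is $8$. The version of the tree used there replaces each edge by two edges of the same weight in series. This halves $Q$ and leaves $\kappa$ unchanged.

## B Extensions

The standard reductions for symmetric diagonally dominant matrices [4, 13] apply to our tree unchanged.

First consider $A+Z$, where $Z$ is diagonal and nonnegative. Adding $Z$ to the leaf block of $B$ changes the Schur complement to $Q+Z$. Lemmas 4.2 and 4.3 give $A\preceq aQ$ and $Q\preceq bA$ with $a,b\ge1$. Hence $A+Z\preceq a(Q+Z)$ and $Q+Z\preceq b(A+Z)$, and the bound of Theorem 4.6 persists. The modified matrix still has the nonzero pattern of a tree, so parallel tree contraction [14, 4] solves its systems with linear work in $O(\log n)$ steps.

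Now let $M$ be symmetric and diagonally dominant with nonnegative diagonal. Write $M=M_0+M_+$, where $M_+$ holds the positive off-diagonal entries. The matrix of the system
$$\begin{pmatrix}M_0&-M_+\\-M_+&M_0\end{pmatrix}\begin{pmatrix}\boldsymbol u\\ \boldsymbol v\end{pmatrix}=\begin{pmatrix}\boldsymbol b\\-\boldsymbol b\end{pmatrix}$$
is a Laplacian plus a nonnegative diagonal. Subtracting the two block rows shows that $(\boldsymbol u-\boldsymbol v)/2$ solves $M\boldsymbol x=\boldsymbol b$. The previous paragraph applies to each connected component of the doubled graph, with $\Delta$, $\alpha$, and $\lambda$ measured in that component.
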